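# Three is not the only exponent: masks set the rate at which pure attention loses rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention without skip connections drives tokens together. Dong, Cordonnier and Loukas showed that, once the tokens are close, their distance after $L$ more layers is at most $\exp(-c\,3^L)$. We ask what becomes of the number 3 when attention is masked. For every mask, and every periodic schedule of masks, we determine an exponent $\rho$ such that collapsing tokens are at distance $\exp(-(\rho+o(1))^L)$ after $L$ periods. The upper bound holds for all bounded weights, and the lower bound holds almost surely in sufficiently wide random networks. The finite exponents that occur are exactly the weak Perron numbers. Masking one entry of full attention lowers the exponent from 3 to 1, and no single mask has an exponent strictly between 2 and 3. Among masks that ignore no token and need $r$ layers to spread a token everywhere, the largest exponent is the root of $x^r=x^{r-1}+2$, attained by de Bruijn graphs.

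## 1 Introduction

Many transformers restrict which tokens may attend to which, through causal, windowed, strided or axial masks [CGRS19, HKWS19, ZGD+20]. The mask decides how tokens mix, so it should also decide how quickly a deep network makes them indistinguishable.

For pure self-attention networks (SANs), which have no skip connections or MLPs, two very different rates are known. Without a mask, the distance between tokens is cubed at each layer [DCL21]. With a mask, the general bound is only exponential in depth [WAW+24]. Remark 1 of [DCL21] expects sparse patterns to converge more slowly, but upper bounds cannot tell us whether they do.

So which masks collapse doubly exponentially, and what replaces the number 3? We answer this for all masks and all periodic schedules of masks. The answer is not always 3 or 1: there is a mask on four tokens with exponent 2, and one on eight tokens with exponent $1.6956\ldots$

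Our tool extends the path decomposition of [DCL21]. A path follows the values through the network and treats the attention matrices as given. We also expand the keys and queries, which turns each path into a tree of cumulants. The rate of collapse is set by the smallest tree that still distinguishes two tokens.

We make three contributions. (1) We define the exponent of a schedule and prove matching upper and lower bounds on the residual. (2) We characterize doubly exponential collapse, and prove a gap theorem and a sharp radius bound for single masks. (3) We determine the set of all exponents of schedules.

**Notation.** The rows of $X\in\mathbb R^{n\times d}$ are the tokens $x_1,\dots,x_n$, where $n\ge2$. Their mean is $\bar x$, and $\operatorname{res}(X)=X-\mathbf 1\bar x^\top$. Unmarked norms are Euclidean or operator norms. We view $f\in\mathbb R^n$ as a function on $[n]=\{1,\dots,n\}$ and write $e_i$ for the standard basis. Constants $C,c>0$ may depend on the dimensions, the masks and the weight bound $\beta$.

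## 2 Every schedule of masks has a collapse exponent

We expand a masked head in §2.1, define the exponent in §2.2, and state the convergence theorem in §2.3.

### 2.1 The bracket decomposition

A *mask* assigns to each token $i$ a nonempty set $N(i)\subseteq[n]$ of tokens to which it attends. We identify it with the stochastic matrix $U$ whose $i$-th row is uniform on $N(i)$. The mask is *full* if $N(i)=[n]$ for all $i$. A layer with $H$ heads computes

$$
\mathrm{SA}(X)=\sum_{h\in[H]}P_hXW_{V,h}W_{O,h}^\top+\mathbf 1b_O^\top ,
$$

where, dropping the index $h$,

$$
P_{ij}=\frac{U_{ij}e^{s_{ij}}}{\sum_tU_{it}e^{s_{it}}},\qquad s_{ij}=\langle W_Q^\top x_i+b_Q,\;W_K^\top x_j\rangle .
$$

The head dimensions are arbitrary, and the usual scaling of the scores is absorbed into $W_K$.

Layer $l$ has its own weights and a mask $U_l$, and maps $X^{l-1}$ to $X^l$, starting from $X^0=X$. A *schedule* of period $p$ is a sequence of masks with $U_{l+p}=U_l$. A single mask is the case $p=1$.

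All weight and bias entries lie in $[-\beta,\beta]$ for some $\beta\ge1$. We call the weights *random* if the entries of all the $W_Q,W_K,W_V,W_O,b_Q$ are independent, with densities at most $\beta$, and the $b_O$ are fixed. The entries need not be centered or identically distributed. Arbitrary bounded weights plus small uniform noise are an example.

For $m\ge1$ and vectors in $\mathbb R^n$, define the *bracket*

$$
[f_1,\dots,f_m\mid g_2,\dots,g_m](i)=\kappa_i(f_1,\dots,f_m)\,g_2(i)\cdots g_m(i).
$$

Here $\kappa_i$ is the joint cumulant of $f_1(J),\dots,f_m(J)$ for $J$ uniform on $N(i)$. Thus

$$
[f]=Uf,\qquad [f,f\mid g](i)=\operatorname{Var}_i(f)\,g(i).
$$

Brackets are multilinear. For $m\ge2$ they vanish if some $f_j$ is constant.

**Lemma 2.1 (Bracket decomposition).** *If $s_{ij}=\sum_aq_a(i)k_a(j)$, then the Taylor expansion of $Pv$ in the queries $q_a$ and keys $k_a$ is*

$$
Pv=\sum_{m\ge1}\frac1{(m-1)!}\sum_{a_2,\dots,a_m}[v,k_{a_2},\dots,k_{a_m}\mid q_{a_2},\dots,q_{a_m}].\tag{1}
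$$

*Proof.* The entry $(Pv)(i)$ is the derivative at $t=0$ of $\log\mathbb E\exp(tv(J)+s_{iJ})$. Expand this cumulant generating function. ∎

### 2.2 The cost of telling tokens apart

Suppose the input tokens differ by $\varepsilon$. We want to record the power of $\varepsilon$ at which each pattern $f\in\mathbb R^n$ can appear in a later layer.

A *cost* is a function $w:\mathbb R^n\to[0,\infty]$ that vanishes exactly on the constant vectors and whose sublevel sets $\{w\le s\}$ are linear subspaces. It takes finitely many values. Given a mask $U$, define a new cost $\Phi_Uw$ by

$$
\{\Phi_Uw\le s\}=\operatorname{span}\{\text{brackets whose arguments have total cost at most }s\}.
$$

The map $\Phi_U$ is monotone and positively homogeneous. Let $w_0$ equal 1 on all nonconstant vectors, and put

$$
w_l=\Phi_{U_l}w_{l-1},\qquad \omega_l=\min\{w_l(f):f\text{ nonconstant}\}.
$$

Brackets of constants are constant, so $\omega_l$ is nondecreasing. Applying further layers to the inequality $w_{pL}\ge\omega_{pL}w_0$ gives $\omega_{p(L+L')}\ge\omega_{pL}\,\omega_{pL'}$. By Fekete's lemma, the *collapse exponent*

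$$
\rho=\lim_{L\to\infty}\omega_{pL}^{1/L}=\sup_{L\ge1}\omega_{pL}^{1/L}\in[1,\infty]\tag{2}
$$

exists. It depends only on the masks.

The exponent can be found without iterating. A *$\lambda$-certificate* is a list of everywhere finite costs $w^0,\dots,w^p=w^0$ with $\Phi_{U_l}w^{l-1}\ge\lambda w^l$ for $l\in[p]$. Equivalently, every bracket of $U_l$ satisfies

$$
\lambda\,w^l(\text{bracket})\le\sum w^{l-1}(\text{arguments}).\tag{3}
$$

**Lemma 2.2.** *The supremum of the $\lambda>0$ that admit a certificate is $\rho^{1/p}$.*

The proof is in §A.2.

### 2.3 Convergence of masked SANs

Let $\tau(X)=(1+\|X\|)\,\|\operatorname{res}(X)\|$. We say that the network *collapses* on $X$ if $\tau(X^l)\to0$. For a bounded trajectory this just means that the residual tends to zero. For example, every input collapses if $\sum_h\|W_{V,h}W_{O,h}^\top\|$ is bounded by a constant less than 1 in all layers, because the tokens then stay bounded and their diameter contracts.

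**Theorem 2.3.** *Consider a SAN whose schedule has period $p$ and exponent $\rho$.*

*(a) If $\rho>1$, every input with $\tau(X)$ small enough collapses. Whenever the network collapses, each $\lambda\in(1,\rho)$ satisfies*

$$
\|\operatorname{res}(X^{pL})\|\le\exp(-\lambda^L)\quad\text{for all large }L .
$$

*If $\rho=\infty$, the residual of every input vanishes after finitely many layers.*

*(b) Suppose that $\rho<\infty$, the weights are random, $H,d\ge n-1$, and the input tokens are affinely independent. Almost surely, if the network collapses, there is $K<\infty$ with*

$$
\|\operatorname{res}(X^{pL})\|\ge\exp(-KL^2\rho^L)\quad\text{for all }L\ge1 ,
$$

*and consequently*

$$
\lim_{L\to\infty}\Big(\log\frac1{\|\operatorname{res}(X^{pL})\|}\Big)^{1/L}=\rho .
$$

*Proof sketch.* By (1), the coefficient of $\varepsilon^s$ at layer $l$ consists of vectors of cost at most $s$. These are constant when $s<\omega_l$, which leads to (a).

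For (b) we must rule out cancellation between terms of very different sizes. After clearing denominators, the output of a head is a sum of boundedly many exponentials in its weights. Such a function is rarely much smaller than any fixed one of its derivatives, and its derivatives are brackets. With $n-1$ heads, all short brackets therefore survive a layer simultaneously. The cheapest nonconstant nested bracket has rational entries with a controlled denominator, so it cannot be too close to a constant. Complete proofs are in §§A.3–A.5. ∎

Thus $\rho$ is the best possible exponent in a theorem of the kind proved in [DCL21]. By (a), a narrow network can only collapse at least as fast.

## 3 Which exponents occur

We first decide when $\rho>1$, then bound the exponent of a single mask, and finally describe all exponents of schedules.

### 3.1 Self-loops leave only exponential collapse

Write $\bar U=U_p\cdots U_1$.

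**Theorem 3.1.** *We have $\rho>1$ if and only if $\bar U^n$ has rank one.*

*If $\rho=1$, take any input with $\operatorname{res}(\bar U^nX)\ne0$ and random weights, with any $H,d\ge1$. Almost surely, if the network collapses, then $\|\operatorname{res}(X^{pL})\|\ge e^{-KL}$ for some $K<\infty$ and all large $L$.*

*Proof.* A nonzero bracket with $m\ge2$ has at least two nonconstant arguments. Hence $\{w_{pL}\le1\}$ is the column space of $\bar U^L$, and $\omega_{pL}>1$ exactly when $\bar U^L$ has rank one. The ranks of powers stabilize by $L=n$, so the first claim follows from (2). The second is proved in §A.5. ∎

**Corollary 3.2.** *The exponent equals 1 for each of the following:*

1. *a non-full mask in which every token attends to itself;*
2. *the full mask with any one entry removed;*
3. *a non-full mask that is symmetric, meaning $j\in N(i)\iff i\in N(j)$;*
4. *any schedule of causal masks, meaning $i\in N(i)\subseteq\{1,\dots,i\}$.*

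*Proof.* If $\rho>1$, the eigenvalues of $\bar U$ are $1,0,\dots,0$, so its trace is 1. In case 1 the trace is $\sum_i1/|N(i)|>1$. In case 2 it is $1+\frac1{n(n-1)}$ or $1-\frac1n$. In case 3 the matrix $U$ is diagonalizable, so it would have rank one. All $N(i)$ would then coincide, and symmetry would make the mask full. In case 4 the matrix $\bar U$ is invertible. ∎

### 3.2 No mask lies between two and three

The *radius* of a mask is the least $r$ such that $U^r$ has a positive column, and is infinite if there is none. It is the first depth at which a single input token influences every position. Let $\rho_r>1$ be the root of

$$
x^r=x^{r-1}+2,
$$

and put $\rho_\infty=1$. Then $\rho_1=3$, $\rho_2=2$, $\rho_3=1.6956\ldots$, and $\rho_r-1\sim(\log r)/r$.

The *de Bruijn mask* has as its tokens the words $i_1\cdots i_r$ over an alphabet of size $q\ge2$. Each word attends to the $q$ words of the form $i_2\cdots i_rs$. Its radius is $r$, and for $r=1$ it is the full mask.

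**Theorem 3.3.** *Consider a single mask of radius $r$ in which every token is attended to by some token. Then $\rho\le\rho_r$, with equality for de Bruijn masks. Moreover, $\rho\le2$ unless the mask is full.*

*Proof.* Let $w$ be a $\lambda$-certificate with $\lambda>1$. Scale it so that its least positive value is 1, attained at $f$. By (3), $Uf$ has cost less than 1 and is therefore constant. If all variances $\operatorname{Var}_a(f)$ vanished, $f$ would equal that constant on every $N(a)$, hence everywhere. So $\operatorname{Var}_a(f)>0$ for some $a$.

For any such $a$, the bracket $[f,f\mid e_a]$ is a positive multiple of $e_a$. Thus (3) gives $\lambda w(e_a)\le2+w(e_a)$, that is,

$$
w(e_a)\le\frac2{\lambda-1}.\tag{4}
$$

Since $U$ has no zero column, $U^te_a\neq0$. For $t<r$ this vector has a zero entry, so it is nonconstant and $\lambda^t\le w(e_a)$. This is impossible if $r=\infty$, and otherwise gives $\lambda^{r-1}(\lambda-1)\le2$. By Lemma 2.2, $\rho\le\rho_r$.

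Now suppose $\lambda>2$. The vector $[f,f\mid\mathbf 1]$ of variances has cost at most $2/\lambda<1$, so it is a positive constant. Then (4) holds for every $a$ and gives $w(e_a)<\lambda$. Every column $Ue_a$ is therefore constant, and the mask is full.

For the de Bruijn mask, put $\lambda=\rho_r$. For nonconstant $f$ let $w(f)=\lambda^{r-j}$, where $j$ is the first position on which $f$ depends. If $f_1,\dots,f_m$ depend only on positions $j,\dots,r$, their cumulant depends only on positions $j+1,\dots,r$. Hence

$$
\lambda\, w(\kappa(f_1,\dots,f_m))\le\max_t w(f_t).
$$

A nonzero bracket with a query argument $g$ has two nonconstant $f$'s. Its arguments cost at least $2+w(g)$ in total, and this is at least $\lambda w(g)$ because $(\lambda-1)w(g)\le(\lambda-1)\lambda^{r-1}=2$. For this $w$, a pointwise product costs no more than its most expensive factor. So (3) holds and $\rho\ge\rho_r$. ∎

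**Remark 1. The gap holds for all masks.** Delete a token to which nobody attends, and let $\omega'_l$ refer to the smaller mask. The remaining tokens evolve on their own, and a bracket is constant if its arguments are constant on them. So $\omega_l\le\omega'_l\le\omega_{l+1}$, and $\rho$ is unchanged. Repeated deletion ends with a mask covered by Theorem 3.3, or with one token, in which case $\rho=\infty$. Hence every single mask has $\rho\in[1,2]\cup\{3,\infty\}$.

**Remark 2. The fastest sparse mask.** If each token is attended to by at least one and at most $q$ tokens, the radius is at least $\log_qn$. Among these masks on $n=q^r$ tokens, the de Bruijn mask has the largest exponent.

### 3.3 Schedules give exactly the weak Perron numbers

A *weak Perron number* is a number $\lambda\ge1$ that is the spectral radius of a square matrix with nonnegative integer entries. Lind [Lin84] characterized these algebraic integers. Examples are the positive integers, $\sqrt2$ and the golden ratio.

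**Theorem 3.4.** *The finite exponents of periodic schedules, over all $n$ and $p$, are exactly the weak Perron numbers. Each occurs with period 4. A finite exponent of a single mask on $n$ tokens has algebraic degree at most $n-1$.*

*Proof sketch.* Brackets of bounded length suffice in (3). In suitable bases, a certificate is then a solution of one of finitely many systems of linear inequalities with integer coefficients. At an optimum, the tight inequalities form an eigenvector equation.

Conversely, take an irreducible nonnegative integer matrix $A$. Two layers arrange tokens on a grid, so that cheap patterns are polynomials of low weighted degree. Two more layers take the finite differences prescribed by the rows of $A$. Together they multiply a vector of costs by $A$. See §§A.6–A.7. ∎

**Remark 3. When masking cannot speed up collapse.** Suppose all sets $N(i)$ in a schedule have at least two elements. For $a\in N(i)$, the bracket $[e_a,e_a\mid e_i]$ is a positive multiple of $e_i$. So $w_l\le3^l$ and $\rho\le3^p$, the value for full attention. This confirms the direction expected in Remark 1 of [DCL21]. The hypothesis is needed, since Theorem 3.4 gives schedules of period 4 with arbitrarily large finite exponents.

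## 4 Examples

The table lists exact exponents per period. All entries are proved; we report no numerical experiments.

| Schedule | $\rho$ |
|---|---|
| Full attention | $3$ |
| Full attention with one entry masked | $1$ |
| Causal mask, or non-full sliding window | $1$ |
| De Bruijn mask on words of length $2$ | $2$ |
| De Bruijn mask on words of length $3$ | $1.6956\ldots$ |
| Axial attention, any number of axes | $3$ |
| $g$ full layers interleaved with a schedule of exponent 1 | $3^g$ |

The first five rows follow from §3.

**Axial attention.** The tokens form a grid $[q]^p$ with $q\ge2$, and layer $l$ attends along axis $l$ [HKWS19]. Let $b_j$ be the least cost of a vector that depends on coordinate $j$. A bracket can depend on coordinate $j$ only if an argument does, so $b_j$ never decreases. In layer $j$, such a bracket needs a query and two cumulant arguments that depend on $j$, so $b_j$ at least triples. Conversely, a nonconstant function $f$ of the first coordinate passes the other layers unchanged, and $[f,f\mid f]$ in the first layer is a positive multiple of $f$. Hence $\omega_{pL}=3^L$.

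**Local and global layers.** A nonconstant bracket of the full mask has at least three nonconstant arguments, so each full layer at least triples $\omega_l$. Conversely, by Theorem 3.1 some vector stays nonconstant under all the successive non-full masks. Carry it through each full layer using $[f,f\mid f]$. This gives $\omega_{pL}=3^{gL}$.

## 5 Related works

Dong, Cordonnier and Loukas [DCL21] proved the cubic upper bound for unmasked attention and introduced the path decomposition. Konda [Kon26] computes the cubic term of unmasked attention explicitly and gives conditions under which it is nonzero. Cubic convergence also appears in Gaussian blurring mean-shift [Car06]. We claim no novelty for the value 3 itself.

The closest work on masks is that of Wu, Ajorlou, Wang, Jegelka and Jadbabaie [WAW+24]. For masks with self-loops in which some token reaches all others, they prove exponential collapse of every input under boundedness assumptions on the weights. Their bound depends on the graph radius. Theorem 3.1 and Corollary 3.2 show that exponential order is the truth for every non-full mask in their class. Theorem 2.3 gives the order for all other masks and schedules, but it concerns the rate once collapse occurs. For causal rollout with skip connections, see [HLPL26].

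The condition that a product of averaging matrices has rank one is known as finite-time consensus. De Bruijn graphs and sequences of axis averages are standard examples [DCZ09, NJYU23]. Linear averaging terminates on all of them. With attention they leave a residual, whose decay distinguishes them.

Our exponent is a relative of the attraction rate of a superattracting fixed point. Favre and Jonsson [FJ07] used valuations to show that this rate is a quadratic integer in complex dimension two. Costs are a linear version of their idea. Algebraicity of such growth rates is not automatic, as there are rational maps with transcendental dynamical degree [BDJ20]. Lemma 2.2 is a Collatz–Wielandt formula in the sense of nonlinear Perron–Frobenius theory [LN12], and Lemma A.5 is a soft form of the Turán–Nazarov inequality [Naz93].

## 6 Conclusion

The cubic rate of rank collapse belongs to the full mask. Every periodic schedule has its own exponent, and the finite exponents are precisely the weak Perron numbers. Three questions remain open. Our matching lower bound for $\rho>1$ needs $H,d\ge n-1$; for which masks do narrower networks collapse faster? Which numbers in $(1,2)$ are exponents of a single mask? How do MLPs change the exponent?

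## A Deferred proofs

Sections A.1–A.2 establish two facts about costs. Section A.3 proves the upper bound. The lower bounds are proved for one layer in §A.4 and for many layers in §A.5, using the technical lemma of §A.8. Sections A.6–A.7 prove Theorem 3.4.

We use the following identity twice. For $\varphi,v\in\mathbb R^n$, putting the rows of $P$ over a common denominator gives

$$
\varphi^\top Pv=\frac GZ,\qquad Z=\prod_i\sum_jU_{ij}e^{s_{ij}},\qquad
G=\sum_{J\in[n]^n}\Big(\prod_iU_{iJ_i}\Big)\Big(\sum_i\varphi_i\,v(J_i)\Big)e^{\sum_is_{iJ_i}}.\tag{5}
$$

### A.1 Short brackets suffice

A basis of $\mathbb R^n$ is *adapted* to $w$ if it contains $\mathbf 1$ and every sublevel set of $w$ is spanned by basis vectors. Every cost has an adapted basis. Put $M=n^{n+1}$, and call a bracket *short* if $m\le M$.

**Lemma A.1.** *The definition of $\Phi_Uw$ is unchanged if only short brackets of vectors from a fixed adapted basis are used.*

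*Proof.* Let the basis be $u_1,\dots,u_n$. By multilinearity, brackets of basis vectors suffice. By duality, it is then enough to show the following: if $\varphi$ is not orthogonal to such a bracket, it is not orthogonal to some short bracket formed from a sublist of its arguments.

Let $v$ be the first argument. Use one key $k=\sum_ay_au_a$ and one query $q=\sum_az_au_a$, and set $F(y,z)=\varphi^\top Pv$. By (1), the monomials $y^\alpha z^\gamma$ of $F$ have $|\alpha|=|\gamma|$. The coefficient of such a monomial is a positive multiple of $\varphi^\top[v,u^\alpha\mid u^\gamma]$, where $u^\alpha$ lists each $u_a$ exactly $\alpha_a$ times. So it suffices to show that the monomials of $F$ that are minimal under divisibility have $|\alpha|<M$.

Since $Z(0)=1$, the series $F$ and $G$ differ by a unit and have the same minimal monomials. By (5), $G$ is annihilated by

$$
\prod_{J\in[n]^n}\Big(\frac{\partial}{\partial y_a}-\ell_{J,a}(z)\Big)
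$$

for some linear forms $\ell_{J,a}$. Comparing coefficients, every monomial of $G$ with $\alpha_a\ge n^n$ has a proper divisor that also occurs in $G$. Hence minimal monomials have $|\alpha|\le n(n^n-1)<M$. ∎

In particular, the finite values of $w_l$ are at most $(2M)^l$. Therefore $\rho=\infty$ only if $\omega_l=\infty$ for some $l$.

### A.2 Certificates

*Proof of Lemma 2.2.* Given a certificate, we have $w_0\ge cw^0$ because $w^0$ is finite. Hence $w_{pL}\ge c\lambda^{pL}w^0$, and $\rho\ge\lambda^p$.

Conversely, let $\lambda^p<\rho$. Choose $L$ with $\omega_{pL}\ge\lambda^{pL}$, and put

$$
T=\max(1,\lambda^{pL}),\qquad t_l=\min(w_l,T).
$$

Then $\Phi_{U_l}t_{l-1}\ge t_l$, since the arguments of a bracket cost at least $T$ in total if any of them is truncated. Define finite costs

$$
w^j=\max\{\lambda^{-l}t_l:\ 0\le l<pL,\ l\equiv j \bmod p\}.
$$

By monotonicity, $\Phi_{U_j}w^{j-1}\ge\lambda\cdot\lambda^{-l}t_l$ whenever $1\le l\le pL$ and $l\equiv j$. The term $l=0$ is covered too, because $\lambda^{-pL}t_{pL}\ge t_0$. So the $w^j$ form a $\lambda$-certificate. ∎

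### A.3 The upper bound

**Lemma A.2.** *For each $l$ and each positive integer $s\le\omega_l$ there is $C$ such that $\tau(X^l)\le C\tau(X)^s$ whenever $\tau(X)\le1$. If $\omega_l=\infty$, then $\operatorname{res}(X^l)=0$ for every $X$.*

*Proof.* Put $B=1+\|X\|$. Let $\xi^t$ be the common token at layer $t$ when the input is $\mathbf 1\bar x^\top$. For $t\le l$, both $\|\xi^t\|$ and $\|X^t\|$ are at most $CB$.

The matrices $Y^t=B(X^t-\mathbf 1(\xi^t)^\top)$ form the trajectory of another SAN with the same masks. Its layer $t$ has query weights $W_Q/B^2$, query biases $(b_Q+W_Q^\top\xi^{t-1})/B$ and no output bias. Its other weights are unchanged. All these weights are bounded by $C$.

Write $Y^0=\varepsilon\hat Y$ with $\varepsilon=\tau(X)$ and $\|\hat Y\|=1$. Keep $\hat Y$ and the new weights fixed and let $\varepsilon$ vary. Each $Y^t(\varepsilon)$ is real analytic on $\mathbb R$ and vanishes at 0.

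We claim that the columns of the coefficient of $\varepsilon^j$ in $Y^t$ have $w_t$-cost at most $j$. This holds for $t=0$. If it holds for $Y^t$, it holds for the values, keys and queries of the next layer, since biases are constant vectors. The keys vanish at $\varepsilon=0$, so (1) contributes finitely many brackets to each coefficient. The claim for $Y^{t+1}$ follows by multilinearity.

Thus $\operatorname{res}(Y^l(\varepsilon))$ vanishes to order at least $\omega_l$. If $\omega_l=\infty$, it vanishes identically. For $\varepsilon\in[0,1]$, Taylor's theorem bounds its norm by $C\varepsilon^s$, uniformly because $\hat Y$ and the weights range over a compact set. Finally, $\tau(X^l)\le C\|\operatorname{res}(Y^l)\|$. ∎

*Proof of Theorem 2.3(a).* Choose $k$ and an integer $s$ with $\lambda^k<s\le\omega_{pk}$, so that $s\ge2$. Let $C\ge1$ be the constant of Lemma A.2 for $l=pk$, and set $t_j=C^{1/(s-1)}\tau(X^{pkj})$.

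By periodicity, $t_j\le\frac12$ implies $t_{j+1}\le t_j^s$. So once some $t_j$ is at most $\frac12$, we have $t_j\le\exp(-cs^j)$ from then on, with $c>0$ depending on the starting index. This happens at $j=0$ if $\tau(X)$ is small, and eventually if the network collapses. The intermediate layers lose only a constant factor, by Lemma A.2 with $s=1$. Since $s^{1/k}>\lambda$, the stated bound follows. The claim for $\rho=\infty$ follows from §A.1 and Lemma A.2. ∎

### A.4 The lower bound for a single layer

The patterns that can be read from $X$ with bounded weights form the set

$$
\mathcal B(X)=\{\operatorname{res}(X)u+t\mathbf 1:\ \|u\|\le1,\ |t|\le1\}.
$$

**Lemma A.3.** *Fix $E$. Let $\tau(X)\le E$, and let $X'=\mathrm{SA}(X)$ with random weights. The following hold for $0<\delta<1$, with constants that may depend on $E$ but not otherwise on $X$.*

*(i) For each $\varphi\perp\mathbf 1$, we have $\Pr\big(\|X'^\top\varphi\|<\delta\|X^\top U^\top\varphi\|\big)\le C\delta^c$.*

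*(ii) If $H,d\ge n-1$, then with probability at least $1-C\delta^c$, every short bracket $f$ of vectors in $\mathcal B(X)$ satisfies $\delta(1+\|X\|)^{-M}f\in\mathcal B(X')$.*

*Proof.* Let $R=\operatorname{res}(X)$, and let $\theta=(W_Q,b_Q,W_K,W_V)$ be the weights of one head. For $\varphi\perp\mathbf 1$, let $F_\varphi(\theta)$ be the first coordinate of $\varphi^\top PXW_V$. It is unchanged if the keys and values are computed from $R$ instead of $X$. Do this, and write $F_\varphi=G_\varphi/Z$ as in (5).

Each score is now affine in each coordinate of $\theta$, with coefficients at most $\tau(X)$ in absolute value. So $G_\varphi$ belongs to the class of Lemma A.5. On the cube of weights, $Z$, $1/Z$ and their derivatives of any fixed order are bounded. Also

$$
X'^\top\varphi=W_O\,y_\varphi,\qquad W_O=[W_{O,1},\dots,W_{O,H}].
$$

Here $y_\varphi$ is linear in $\varphi$, independent of $W_O$, and has $F_\varphi(\theta_1),\dots,F_\varphi(\theta_H)$ among its coordinates.

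(i) At $\theta=0$, the gradient of $G_\varphi$ in the first column of $W_V$ is $X^\top U^\top\varphi$. Apply Lemma A.5(i) to $G_\varphi$, and then to the linear function $o\mapsto\langle o,y_\varphi\rangle$ evaluated at the first row of $W_O$.

(ii) Apply Lemma A.5(ii) to the space $\{G_\varphi:\varphi\perp\mathbf 1\}$, sampled at $n-1$ heads. Condition on the heads, and apply it again to the functions $o\mapsto\langle o,y_\varphi\rangle$, sampled at $n-1$ rows of $W_O$. With probability at least $1-C\delta^c$ we obtain

$$
\|X'^\top\varphi\|\ge\delta\|G_\varphi\|_{L^2}\quad\text{for all }\varphi\perp\mathbf 1.\tag{6}
$$

Let $f$ be a short bracket of vectors in $\mathcal B(X)$. Constant shifts of its cumulant arguments do not affect $\varphi^\top f$. By (1), $(m-1)!\,\varphi^\top f$ is a mixed derivative of $F_\varphi$ at 0, of order $2m-1$. The directions of differentiation are those that produce the arguments of $f$ in the first value, key and query columns. The value and key directions have norm at most 1. A query $Ru+t\mathbf 1$ comes from the weight $u$ and the bias $t-\bar x^\top u$, so its direction has norm at most $C(1+\|X\|)$.

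By Lemma A.5(i), the partial derivatives of $F_\varphi$ at 0 of order at most $2M$ are bounded by $C\|G_\varphi\|_{L^2}$. With (6), this gives

$$
|\varphi^\top f|\le C\delta^{-1}(1+\|X\|)^M\,\|\operatorname{res}(X')^\top\varphi\|\quad\text{for all }\varphi\perp\mathbf 1 .
$$

By duality, $f=\operatorname{res}(X')u+t\mathbf 1$ with $\|u\|\le C\delta^{-1}(1+\|X\|)^M$. The number $t$ is the mean of $f$, and $|t|\le C$ because $\|R\|\le E$. Rescaling $\delta$ by a constant finishes the proof. ∎

Part (i) does not use the randomness of $b_Q$, which may be fixed at zero there.

### A.5 The lower bound for multiple layers

A collapsing trajectory has $\sup_l\tau(X^l)\le E$ for some integer $E$. It suffices to work on this event for each $E$ separately.

*Proof of Theorem 2.3(b).* Apply Lemma A.3(ii) to layer $l$, conditionally on the earlier layers, with $\delta=e^{-l}$. By Borel–Cantelli, its conclusion almost surely fails for only finitely many $l$. For each of those it almost surely holds with some smaller $\delta>0$. Moreover, $\|X^l\|$ grows at most exponentially. So there is a random $K<\infty$ such that, for all $l\ge1$,

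$$
e^{-Kl}f\in\mathcal B(X^l)\quad\text{for every short }U_l\text{-bracket }f\text{ of vectors in }\mathcal B(X^{l-1}).\tag{7}
$$

By affine independence, the columns of $\operatorname{res}(X)$ span $\mathbf 1^\perp$. Enlarging $K$, we may also assume $e^{-K}e_i\in\mathcal B(X)$ for all $i$.

Define *nested brackets* recursively. At every depth, $\mathbf 1$ is a nested bracket of size 0. At depth 0, each $e_i$ is one of size 1. At depth $l$, a short $U_l$-bracket of nested brackets of depth $l-1$ is one of size $s$ if their sizes sum to $s\ge1$. By Lemma A.1 and multilinearity, those of depth $l$ and size at most $s$ span $\{w_l\le s\}$.

Let $Q=(n!)^M$. A short bracket of integer vectors lies in $Q^{-1}\mathbb Z^n$. Using this fact, (7) and multilinearity, induction on $l$ shows that a nested bracket $f$ of depth $l$ and size $s$ satisfies

$$
Q^{ls}f\in\mathbb Z^n,\qquad e^{-K(l+1)^2s}f\in\mathcal B(X^l).
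$$

Some such $f$ of size $\omega_l$ is nonconstant. The first property gives $\|\operatorname{res}(f)\|\ge Q^{-l\omega_l}/\sqrt2$. The second then gives

$$
\|\operatorname{res}(X^l)\|\ge e^{-K(l+1)^2\omega_l}\,Q^{-l\omega_l}/\sqrt2 .
$$

Take $l=pL$ and use $\omega_{pL}\le\rho^L$ from (2). The limit follows by combining this bound with part (a) if $\rho>1$, and with $\operatorname{res}(X^l)\to0$ if $\rho=1$. ∎

*Proof of the lower bound in Theorem 3.1.* Modulo constant vectors, $\bar U$ acts invertibly on the image of $\bar U^n$. So $\|\operatorname{res}(\bar U^LX)\|\ge a^L$ for some $a>0$ and all $L\ge n$.

Fix $L$, and choose a unit vector $\varphi_{pL}\perp\mathbf 1$ with $\|(\bar U^LX)^\top\varphi_{pL}\|\ge a^L$. Put $\varphi_{l-1}=U_l^\top\varphi_l$; these vectors are deterministic and orthogonal to $\mathbf 1$. Define

$$
\zeta_l=\log^+\frac{\|(X^{l-1})^\top\varphi_{l-1}\|}{\|(X^l)^\top\varphi_l\|}
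$$

if $\tau(X^{l-1})\le E$ and the numerator is nonzero, and $\zeta_l=0$ otherwise. By Lemma A.3(i), the conditional expectation of $e^{c\zeta_l/2}$ given the earlier layers is at most $C$. Markov's inequality gives $\Pr(\sum_{l\le pL}\zeta_l>KL)\le e^{-L}$ for a large constant $K$. By Borel–Cantelli, almost surely on our event, $\|\operatorname{res}(X^{pL})\|\ge a^Le^{-KL}$ for all large $L$. ∎

### A.6 Finite exponents are weak Perron numbers

Consider a finite system of constraints of the form $\lambda a_i\le\alpha^\top a$, in unknowns $a\in(0,\infty)^k$, where each $\alpha$ is a nonzero vector of nonnegative integers. Its *value* is the supremum of the $\lambda$ for which it is feasible. The value is at least 1.

**Lemma A.4.** *A finite value $\lambda^*$ is the spectral radius of a nonnegative integer matrix of size at most $k$.*

*Proof.* We induct on $k$. Take feasible pairs $(\lambda_t,a^t)$ with $\lambda_t\to\lambda^*$ and $\max_ia_i^t=1$. Pass to a subsequence along which $a^t\to a$. Let $I$ be the support of $a$ and $J$ its complement.

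Suppose $J\ne\emptyset$, and form two smaller systems. The first consists of the constraints with left index in $I$, with the variables in $J$ set to zero. The second consists of the constraints that involve only variables in $J$. Both have value at least $\lambda^*$, as witnessed by $a$ and by the $a^t$ respectively. If they had solutions $a'$ and $a''$ at some $\lambda>\lambda^*$, then $(a',\delta a'')$ would solve the whole system at $\lambda$ for small $\delta>0$. So one of them has value $\lambda^*$, and induction applies.

Suppose $J=\emptyset$, so that the system is feasible at $\lambda^*$. Choose a solution with the fewest tight constraints. There is at least one, since $\lambda^*$ is maximal. Call an index tight if it is on the left of a tight constraint.

Only tight indices occur on the right of tight constraints. Otherwise, slightly increasing a non-tight variable would loosen a tight constraint and create no new one. Select one tight constraint for each tight index. This gives a nonnegative integer matrix with a positive eigenvector of eigenvalue $\lambda^*$, which is therefore its spectral radius. ∎

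A finite cost is specified by a basis $\mathbf 1,u_1,\dots,u_{n-1}$ and positive numbers $a_i=w(u_i)$. The cost of any vector is the largest cost of a basis vector in its expansion. Fix such a basis for each of $w^0,\dots,w^{p-1}$. By Lemma A.1, condition (3) becomes a system as above in $p(n-1)$ unknowns, with $|\alpha|<2M$.

Only finitely many systems of this size exist, however the bases are chosen. By Lemma 2.2, $\rho^{1/p}$ is the largest value among those that occur. If it is finite, Lemma A.4 makes it the spectral radius of a nonnegative integer matrix $A$ of size at most $p(n-1)$. Then $\rho$ is the spectral radius of $A^p$. This also proves the degree bound for $p=1$.

### A.7 Every weak Perron number occurs

Let $\lambda\ge1$ be the spectral radius of a nonnegative integer $k\times k$ matrix $A$. Passing to a diagonal block, we may assume that $A$ is irreducible. Its rows are then nonzero. Let $D$ be its largest entry, and take $n$ large enough for the following construction.

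**A two-layer step.** Suppose we are given some *source* tokens, some *worker* tokens, and for each worker $t$ a rational probability distribution $\mu_t$ on the sources. In the first layer, every token attends to exactly one source. All workers attend to the same source, and the other tokens provide many copies of each source. In the second layer, worker $t$ attends to a set of copies in the proportions $\mu_t$, and the other tokens attend to themselves.

In the first layer all brackets with $m\ge2$ vanish. Afterwards, every vector of finite cost is constant on the workers, so queries contribute only scalar factors there. Let $w$ be the cost before the step. After the step, the vectors of cost at most $s$, restricted to the workers, are therefore spanned by

$$
t\mapsto\kappa_{\mu_t}(f_1,\dots,f_m),\qquad \sum_jw(f_j)\le s.\tag{8}
$$

**The schedule.** Fix tokens $z_0,\dots,z_k$. One period consists of two steps.

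1. The sources are $z_0,\dots,z_k$, and the workers are indexed by $t\in T=\{0,\dots,D\}^k$. The distribution $\mu_t$ gives mass $t_i/(kD)$ to $z_i$ and the rest to $z_0$.
2. The sources are the workers in $T$, and the new workers are $z_0,\dots,z_k$. Token $z_0$ uses the uniform distribution $\nu_0$ on $T$. Token $z_j$ uses $\nu_j=\nu_0+\eta\Delta^\gamma$, where $\gamma$ is row $j$ of $A$ and $\eta>0$ is a small rational number.

Here $\Delta^\gamma$ is the signed measure on $T$ that computes the mixed forward difference of order $\gamma$ at 0. It has total mass zero. It annihilates every monomial not divisible by $t^\gamma$, and it sends $t^\gamma$ to $\gamma!$.

At the start of a period, let $a_i$ be the least cost of a vector with $f(z_i)\ne f(z_0)$. Initially $a=(1,\dots,1)$. We show that one period replaces $a$ by $Aa$. Give the variable $t_i$ the weighted degree $a_i$, and fix $j$ and its row $\gamma$.

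**The new $a_j$ is at least $\gamma^\top a$.** In (8) we may assume that every argument vanishes at $z_0$, since this changes the cumulant by at most a constant. The $\mu_t$-mean of a product of arguments is then a linear form in $t$. It involves $t_i$ only if every factor costs at least $a_i$. By the moment formula for cumulants, (8) is a polynomial of weighted degree at most $s$.

Now consider arguments in the second step with total cost less than $\gamma^\top a$. The product of any sublist has weighted degree less than $\gamma^\top a$, so $\Delta^\gamma$ annihilates it. These arguments therefore have the same joint cumulant under $\nu_j$ and $\nu_0$.

**The new $a_j$ is at most $\gamma^\top a$.** For each value $s$ taken by the $a_i$, choose a vector $f_s$ of cost at most $s$ that vanishes at $z_0$ and at no $z_i$ with $a_i=s$. One exists because a real vector space is not a finite union of proper subspaces.

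Let $h(t)$ be the cumulant (8) in which $f_{a_i}$ is listed $\gamma_i$ times for each $i$. Its arguments cost at most $\gamma^\top a$. As a polynomial, $h$ has ordinary degree $|\gamma|$, with top part

$$
\pm(|\gamma|-1)!\prod_i\big(\mathbb E_{\mu_t}f_{a_i}\big)^{\gamma_i}.
$$

The monomial $t^\gamma$ has the largest weighted degree possible in this product. So only the variables of weighted degree exactly $s$ in each factor $\mathbb E_{\mu_t}f_s$ contribute to its coefficient. Keeping only those variables leaves a product of powers of linear forms in disjoint sets of variables, with all coefficients nonzero. The coefficient of $t^\gamma$ is therefore nonzero, and $\Delta^\gamma h\ne0$. Hence the means of $h$ under $\nu_j$ and $\nu_0$ differ, as required.

**The exponent.** After $L$ periods, $a=A^L\mathbf 1$. The next layer makes every token a copy of some $z_i$, and copies each of them. So $\omega_{4L+1}=\min_i(A^L\mathbf 1)_i$. Since $A$ has a positive eigenvector of eigenvalue $\lambda$, this lies between two constant multiples of $\lambda^L$. As $\omega_l$ is monotone, $\rho=\lambda$. Together with §A.6, this proves Theorem 3.4. ∎

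### A.8 A technical lemma

Fix $D,N,\Lambda$. Let $\mathcal E$ be the class of functions

$$
G(\theta)=\sum_{J=1}^Na_J(\theta)e^{S_J(\theta)},\qquad\theta\in\mathbb R^D .
$$

Here the $a_J$ are arbitrary real polynomials of degree at most $N$. The $S_J$ are real polynomials that are affine in each variable and have coefficients bounded by $\Lambda$. Call a random point of the cube $[-\beta,\beta]^D$ *admissible* if its coordinates are independent with densities at most $\beta$. The $L^2$ norm is taken over this cube.

**Lemma A.5.** *The following hold with constants that depend only on $D,N,\Lambda,\beta$, and on $\alpha$ or $k$.*

*(i) For $G\in\mathcal E$, a point $\theta^*$ of the cube, a multi-index $\alpha$ and an admissible $\theta$,*

$$
\Pr\big(|G(\theta)|<\delta\,|\partial^\alpha G(\theta^*)|\big)\le C\delta^c .
$$

*In particular, $|\partial^\alpha G(\theta^*)|\le C\|G\|_{L^2}$.*

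*(ii) Let $\mathcal G\subseteq\mathcal E$ be a linear space of dimension at most $k$, and let $\theta_1,\dots,\theta_k$ be independent and admissible. With probability at least $1-C\delta^c$,*

$$
\max_h|G(\theta_h)|\ge\delta\|G\|_{L^2}\quad\text{for all }G\in\mathcal G .
$$

*Proof.* (i) First let $D=1$ and $G\ne0$. Then $G$ solves a monic linear differential equation of order $r=N(N+1)$ with bounded constant coefficients. Scale $G$ so that the vector $(G,G',\dots,G^{(r-1)})$ has norm 1 at 0. By Grönwall's inequality, this norm stays between $c$ and $C$ on $[-\beta,\beta]$. By the equation, all derivatives up to any fixed order are bounded there.

We can therefore cut the interval into boundedly many pieces, on each of which $|G^{(j)}|\ge c$ for some $j<r$. If $j=0$, the set $\{|G|\le\delta\}$ misses that piece for small $\delta$. If $j\ge1$, the classical sublevel estimate (see [CCW99]) says that it meets the piece in measure at most $C_j(\delta/c)^{1/j}$. This proves the case $D=1$.

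For general $D$, pass from $\partial^\alpha G(\theta^*)$ to $G(\theta)$ in $D$ steps. Step $a$ removes the derivatives in coordinate $a$ and replaces that coordinate by its random value. Derivatives of $G$, restricted to a line in a coordinate direction, belong to a one-dimensional class of the same kind with larger parameters. So, conditionally on the earlier coordinates, step $a$ shrinks the modulus by more than the factor $\delta^{1/D}$ with probability at most $C\delta^c$. A union bound gives the first claim. Taking $\theta$ uniform and $\delta$ a small constant gives the second.

(ii) We may assume that $\dim\mathcal G=k$. By (i), each evaluation functional on $\mathcal G$ has norm at most $C$. Given $\theta_1,\dots,\theta_{h-1}$, choose a unit vector $G\in\mathcal G$ that vanishes at these points. Apply (i) with $\alpha=0$ and $\theta^*$ a maximum point of $|G|$. It gives $|G(\theta_h)|\ge\delta$ with probability at least $1-C\delta^c$. In that case, evaluation at $\theta_h$ is at distance at least $\delta$ from the span of the earlier evaluations.

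If this happens for all $h$, the evaluation map $\mathcal G\to\mathbb R^k$ has determinant at least $\delta^k$ in absolute value and norm at most $C$. Its least singular value is then at least $c\delta^k$. Renaming $\delta$ completes the proof. ∎
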